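\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neq}{N_{\mathrm{eq}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Sharp remainder terms for the V-complexity of a function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $N(\eps)$ be the least number of steps in a step function that approximates $f:[a,b]\to\mathbb R$ within $\eps$ in the $L_1$ norm. For $f\in C^1$ it is known that $\eps N(\eps)$ tends to the V-complexity $V(f)=\frac14(\int|f'|^{1/2})^2$. This paper studies the remainder $N(\eps)-V(f)/\eps$.

An explicit two-sided bound is proved for every $\eps>0$ and every $f$ of bounded variation. For a polynomial of degree $D\ge1$ the remainder lies between $-3D$ and $18D$. For $f\in C^s$, $s>1$, it is $O(\eps^{-2/(s+1)})$. Both orders are optimal. For nonconstant analytic $f$ the second term is identified: $N(\eps)=\lceil V(f)/\eps+c(f)+o(1)\rceil$, where $c(f)$ is a sum of universal constants, one for each critical point.

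Equidistribution of the error obeys the same remainder bounds, but it can miss the minimum by an arbitrarily large number of steps. The results for $C^s$ and for analytic functions are extended to piecewise polynomials of any fixed degree and to the $L_p$ norms, $1\le p<\infty$.
\end{abstract}

\section{Introduction}

One way to say how complicated a graph is, is to count the steps of a staircase that follows it closely. Ruijgrok \cite{Rui} bases a measure of complexity on this count. Theorem 1 of that paper considers $f\in C^1([a,b])$ and a step function whose $L_1$ error $\eps$ is shared equally among its intervals. It states that the number of intervals is asymptotically $V(f)/\eps$, where
\begin{align}
V(f)=\frac14\left(\int_a^b|f'(x)|^{1/2}\dd x\right)^2 ,
\end{align}
and it gives the limiting positions of the jumps. No estimate of the remainder is given. The paper also leaves open whether the number of intervals found in this way is close to the true minimum $N(\eps)$, or even equal to it.

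The leading term has a longer history. First-order asymptotics for piecewise polynomials on optimal meshes go back to McClure \cite{McC} and to Burchard and Hale \cite{BH}; see \cite{BS} for splines and \cite{dB} for knot placement by equidistribution. For monotone $f$ the problem is one of scalar quantization, and the limit is a case of Zador's theorem \cite[Theorem 6.2]{GL}. The relation $\eps N(\eps)\to V(f)$ is therefore not claimed as new. Further terms are known in the related problem of approximating a smooth convex curve of positive curvature by polygons \cite{Lud,Tab}. Positive curvature corresponds here to the condition $f'\neq0$. The subject of the present paper is the remainder when $f'$ is allowed to vanish.

Section \ref{sec:main} contains the main results. The first is an inequality for $N(\eps)$ that involves no limit and holds for all functions of bounded variation. For $f\in C^s$, $s>1$, it yields
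\begin{align}
N(\eps)=V(f)/\eps+O(\eps^{-2/(s+1)}),
\end{align}
with no condition on the critical points, and this order cannot be lowered. For nonconstant analytic $f$ the result becomes
\begin{align}
N(\eps)=\lceil V(f)/\eps+c(f)+o(1)\rceil .
\end{align}
The constant $c(f)$ depends only on the orders of the critical points and on whether they are endpoints. Each nondegenerate interior extremum saves between $0.756$ and $0.778$ of a step. Under equidistribution it saves at most $2/3$. This answers the question of \cite{Rui}: the two counts are close, but in general they are not equal.

Section \ref{sec:ex} gives examples, among them the coffee cup of \cite{Rui}. Section \ref{sec:gen} treats other norms and higher degrees, and section \ref{sec:con} lists what remains open. The proofs are in the appendices. Two devices used there are borrowed. The passage from uniform bounds for polynomials to $C^s$ functions by piecewise Taylor approximation is familiar from the work of Yomdin \cite{Yom}. The constants that make up $c(f)$ are defined in the manner of boundary layer energies for chains of particles \cite{BC}.

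\section{Approximation by step functions}
\label{sec:main}

Let $f$ have bounded variation on $[a,b]$ and be right continuous, and let $f'$ be its derivative almost everywhere. For an interval $I$, put
\begin{align}
e(I)=\min_{q\in\mathbb R}\int_I|f-q|\dd x,\qquad \sigma(I)=\frac12\int_I|f'|^{1/2}\dd x .
\end{align}
Write $L=\sigma([a,b])$, so that $V=V(f)=L^2$.

Two counts will be compared. The number $N(\eps)$ is the least $n$ for which $[a,b]$ has a partition into $n$ intervals with $\sum e(I)\le\eps$. The number $\Neq(\eps)$ is the least $n$ for which it has a partition into $n$ intervals with $e(I)\le\eps/n$ for each $I$. This is the best count that the equidistribution algorithm of \cite{Rui} can reach. Clearly $N\le\Neq$.

The distance from $f$ to the piecewise polynomials of total degree $D$ is measured by
\begin{align}
\label{eta}
\eta_D=\inf\sum_J\big(|J|\,\Var_J(f-P_J)\big)^{1/2}.
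\end{align}
The infimum is over partitions of $[a,b]$ into intervals $J$ and polynomials $P_J$ with $\sum_J\max(1,\deg P_J)\le D$. The variation is taken on the interior of $J$.

\begin{theorem}
\label{thm1}
Let $\eps>0$ be arbitrary.
\begin{itemize}
\item[(a)] If $f$ has bounded variation, then $\eta_D\to0$ as $D\to\infty$, and for every integer $D\ge1$
\begin{align}
\label{master}
\frac{(L-\frac32\eta_D)_+^2}{\eps}-3D\ \le\ N(\eps)\ \le\ \Neq(\eps)\ \le\ \frac{(L+\frac32\eta_D)^2}{\eps}+18D .
\end{align}
In particular, $-3D\le N(\eps)-V/\eps\le18D$ for every polynomial of degree at most $D$.
\item[(b)] If $f$ is monotone, absolutely continuous and nonconstant, and $|f'|$ is log-concave, then
\begin{align}
\lceil V/\eps\rceil\le N(\eps)\le\lceil V/\eps\rceil+1 .
\end{align}
\end{itemize}
\end{theorem}

For real $s>1$, let $C^s$ be the class of functions whose derivative of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$. For integer $s$ it contains all $s$ times continuously differentiable functions.

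\begin{theorem}
\label{thm2}
Let $s>1$.
\begin{itemize}
\item[(a)] For $f\in C^s$, both $N(\eps)$ and $\Neq(\eps)$ equal $V/\eps+O(\eps^{-2/(s+1)})$ as $\eps\to0$.
\item[(b)] If $f\in C^s$ is nonconstant and $x_0<\dots<x_n$ is a partition that realizes either count, then
\begin{align}
\max_k\left|\frac{\sigma([a,x_k])}{L}-\frac kn\right|=O\big(\eps^{(s-1)/(2s+2)}\big).
\end{align}
\item[(c)] For every positive function $\omega$ with $\omega(\eps)\to0$ as $\eps\to0$, there is an $f\in C^s$ for which neither remainder in (a) is $O(\omega(\eps)\,\eps^{-2/(s+1)})$.
\end{itemize}
\end{theorem}

The function $x\mapsto\sigma([a,x])/L$ is the inverse of the function $y$ in \cite[Theorem 1(b)]{Rui}. Part (b) thus adds a rate to that statement and extends it to the optimal partitions.

The second term is built from the power functions $x^m$, $m=1,2,\dots$ With $e$ and $\sigma$ computed for $x^m$, define
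\begin{align}
\label{beta}
\beta_m=\lim_{R\to\infty}\ \inf\sum_I\big(1+e(I)-2\sigma(I)\big),
\end{align}
where the infimum is over all partitions of all intervals $[0,x]$ with $x\ge R$. Define $\gamma_m$ in the same way, using the intervals $[-x',x]$ with $x,x'\ge R$. These limits are finite, and $\beta_1=\gamma_1=0$. For nonconstant analytic $f$, let $m(z)$ be the least $m\ge1$ with $f^{(m)}(z)\ne0$, and put
\begin{align}
\label{cf}
c(f)=\beta_{m(a)}+\beta_{m(b)}+\sum_{a<z<b}\gamma_{m(z)} .
\end{align}
Only the finitely many critical points contribute.

\begin{theorem}
\label{thm3}
Let $f$ be nonconstant and real analytic on a neighbourhood of $[a,b]$.
\begin{itemize}
\item[(a)] As $\eps\to0$,
\begin{align}
N(\eps)=\lceil V/\eps+c(f)+o(1)\rceil,\qquad \Neq(\eps)=V/\eps+O(1).
\end{align}
\item[(b)] For even $m$, $\gamma_m=2\beta_m-1$. Moreover $-\frac79\le\gamma_2\le-\frac{109}{144}$.
\item[(c)] Suppose that $f$ has $k\ge1$ critical points, all interior and all with $f''\neq0$. Then $c(f)=k\gamma_2$, whereas $\Neq(\eps)\ge V/\eps-\frac23k-o(1)$. Consequently, for all sufficiently small $\eps$,
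\begin{align}
\Neq(\eps)-N(\eps)>\frac k{12}-1 .
\end{align}
\end{itemize}
\end{theorem}

Part (a) determines the integer $N(\eps)$ exactly, except when $V/\eps+c(f)$ is within $o(1)$ of an integer. The exceptional values of $1/\eps$ have density zero.

\section{Examples}
\label{sec:ex}

\begin{itemize}
\item[(a)] \textbf{Quadratic function.} For $f(x)=x^2$ on $[-1,1]$,
\[
N(\eps)=\Big\lceil \frac{8}{9\eps}+\gamma_2+o(1)\Big\rceil .
\]
On $[0,1]$, Theorem \ref{thm1}(b) applies. Since $c(f)=\beta_2>0$ there, its upper bound is attained when $V/\eps$ is a large integer. Its lower bound is attained by $f(x)=x$.

\item[(b)] \textbf{Sigmoids and powers.} The functions $1/(1+\exp(-\lambda x))$ with $\lambda>0$, and $x^\lambda$ on $[0,1]$ with $\lambda\ge1$, have log-concave derivatives. Hence $\lceil V/\eps\rceil$ is wrong by at most one step, uniformly in $\lambda$ and $\eps$.

\item[(c)] \textbf{Oscillating functions.} For $\cos(n\pi x)$ on $[0,1]$, $c(f)=2\beta_2+(n-1)\gamma_2=1+n\gamma_2$. The Chebyshev polynomial of degree $D\ge2$ on $[-1,1]$ satisfies the hypothesis of Theorem \ref{thm3}(c) with $k=D-1$. For small $\eps$ its remainder is below $1-\frac34(D-1)$, so the linear growth in $D$ in Theorem \ref{thm1}(a) is unavoidable. For $D\ge13$, equidistribution fails to be optimal for every sufficiently small $\eps$.

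\item[(d)] \textbf{Cream in coffee.} In the model of \cite{Rui}, the density $u(x,t)$ solves the diffusion equation on $[-1,1]$ with Neumann conditions and a unit jump as initial value. Then $-u_x$ is the Dirichlet heat kernel of the interval with pole at $0$, which is log-concave in $x$ \cite[Section 6]{BL}. At every time $t>0$ and every accuracy $\eps$, the best description of $u(\cdot,t)$ therefore has $\lceil V(u(\cdot,t))/\eps\rceil$ steps, or one more.
\end{itemize}

\section{V-complexity for other norms and degrees}
\label{sec:gen}

Fix an integer $r\ge1$ and $1\le p<\infty$. Steps are now replaced by polynomials of degree less than $r$, with no continuity required at the knots, and the error is measured in $L_p$. Put $\mu=rp+1$ and $\alpha=p/\mu<1$, and define
\begin{align}
\rho(I)=\min_{\deg q<r}\|f-q\|_{L_p(I)}^{\alpha},\qquad \sigma(I)=\kappa\int_I|f^{(r)}|^\alpha\dd x .
\end{align}
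Here $\kappa$ is the value of $\rho([0,1])$ for $x^r/r!$, so that $\rho=\sigma$ for polynomials of degree $r$. The counts $N$ and $\Neq$ are defined by the conditions $\sum\rho(I)^\mu\le\eps^p$ and $\rho(I)^\mu\le\eps^p/n$. With $L=\sigma([a,b])$, the classical leading term is
\begin{align}
X=X(\eps)=\big(L^{1/\alpha}/\eps\big)^{1/r}.
\end{align}
The \emph{defect} of an interval at level $h>0$ is
\begin{align}
\Delta_h(I)=1+\frac{(\rho(I)/h)^\mu-\mu\,\sigma(I)/h}{\mu-1}.
\end{align}
For $m\ge r$, define $\beta_m$ and $\gamma_m$ as in (\ref{beta}), with summand $\Delta_1(I)$. Both vanish for $m=r$. Define $c(f)$ by (\ref{cf}), where $m(z)$ is now the least $m\ge r$ with $f^{(m)}(z)\ne0$. For $r=p=1$ one has $\rho=\sqrt e$ and $X=V/\eps$, and all definitions reduce to the earlier ones.

\begin{theorem}
\label{thm4}
Let $s>r$ and $\vartheta=(r+1/p)/(s+1/p)$. Polynomials of degree less than $r$ are excluded. As $\eps\to0$, the following hold.
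\begin{itemize}
\item[(a)] For $f\in C^s$, both $N(\eps)$ and $\Neq(\eps)$ equal $X+O(X^\vartheta)$.
\item[(b)] For every positive $\omega(\eps)\to0$ there is an $f\in C^s$ for which neither remainder is $O(\omega(\eps)X^\vartheta)$.
\item[(c)] If $f$ is real analytic on a neighbourhood of $[a,b]$, then $N(\eps)=\lceil X+c(f)+o(1)\rceil$ and $\Neq(\eps)=X+O(1)$.
\end{itemize}
\end{theorem}

Theorems \ref{thm2}(c) and \ref{thm3}(a) are the case $r=p=1$ of parts (b) and (c).

\section{Conclusion}
\label{sec:con}

V-complexity was defined as a limit, but it also predicts the number of steps at a fixed accuracy. The error of the prediction is controlled by how well $f$ is approximated by piecewise polynomials. For analytic functions it reduces, up to rounding, to a weighted count of critical points. Extrema are also where equidistribution loses against the optimal partition.

Some questions remain. The constant $\gamma_2$ has been enclosed in a short interval, but no closed form has been found. The exponent in Theorem \ref{thm2}(b) is not claimed to be optimal. Finally, the linear dependence on the degree in Theorem \ref{thm1} rests on an identity for step functions in $L_1$, and it has not been proved for other $r$ and $p$.

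\section*{Appendix A}

This appendix proves Theorem \ref{thm1} and Theorem \ref{thm2}(a),(b). A subscript on $e$ or $\sigma$ names the function for which it is computed. The quantities $e$, $\sqrt e$ and $\sigma$ are subadditive in the function, and
\begin{align}
\label{rough}
e_g(I)\le|I|\Var_Ig,\qquad \sigma_g(I)\le\tfrac12(|I|\Var_Ig)^{1/2}.
\end{align}
Refining a partition does not increase $\sum e(I)$, and $e(I)$ is continuous in the endpoints of $I$. The \emph{greedy partition at level $h$} is built from left to right, each interval being as long as possible subject to $e(I)\le h^2$. All its intervals except the last have $e(I)=h^2$. It is finite, because $\sum e(I)\le\|f\|_1$.

\begin{lemma}
\label{lem1}
Let $f$ be monotone and absolutely continuous on $I$, and let $w=|f'|^{1/2}$. Then
\begin{align}
\label{ident}
e(I)=\frac14\iint_{I^2}w\Big(\frac{x+y}2\Big)^2\dd x\dd y,\qquad \sigma(I)^2=\frac14\iint_{I^2}w(x)w(y)\dd x\dd y .
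\end{align}
Hence $e\ge\sigma^2$ if $w$ is log-concave, and $e\le\sigma^2$ if $w$ is log-convex. If $(\log w)''\le M$ inside $I$, with $M\ge0$, then $\sigma^2\le e\cdot\exp(M|I|^2/4)$.
\end{lemma}
\textbf{Proof:} Let $I=[x_1,x_2]$. A best constant is the median of $f$, which is its value at the midpoint. By Fubini's theorem,
\begin{align}
\label{tent}
e(I)=\int_I\min(x-x_1,x_2-x)\,w(x)^2\dd x .
\end{align}
The image of Lebesgue measure on $I^2$ under the midpoint map has density $4\min(x-x_1,x_2-x)$. This gives the first formula, and the second is the definition of $\sigma$. The inequalities follow by comparing integrands. For the last one, use $w(x)w(y)\le w(\frac{x+y}2)^2\exp(M(x-y)^2/4)$. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm1}(b). For an optimal partition, Lemma \ref{lem1} gives $V=(\sum\sigma)^2\le N\sum\sigma^2\le N\eps$. This is the lower bound.

For the upper bound, assume that $f$ increases. The set where $f'>0$ is an interval, and $f$ is constant on either side of it. Divide its closure at points $x_0<\dots<x_n$ into $n=\lceil V/\eps\rceil$ intervals $I_k$ with $\sigma(I_k)=L/n$. The inverse $\varphi$ of $f$ on $[x_0,x_n]$ is absolutely continuous, and substitution shows that $\sigma_\varphi(f(I_k))=\sigma_f(I_k)$.

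The right derivative of $\log\varphi'$ at $f(x)$ equals the right derivative of $1/f'$ at $x$. Since $1/f'$ is log-convex, it is convex, and so $\varphi'$ is log-convex. Lemma \ref{lem1}, applied to $\varphi$, provides $\xi_k\in I_k$ with
\[
\frac V{n^2}\ge\int_{f(I_k)}|\varphi(y)-\xi_k|\dd y=\int_{x_{k-1}}^{\xi_k}\big(f-f(x_{k-1})\big)\dd x+\int_{\xi_k}^{x_k}\big(f(x_k)-f\big)\dd x .
\]
The step function with jumps at $\xi_1,\dots,\xi_n$ and values $f(x_0),\dots,f(x_n)$ thus has $n+1$ steps and error at most $V/n\le\eps$. \qed

\medskip
The next lemma shows that the modulus of a polynomial is never far from being piecewise log-concave.

\begin{lemma}
\label{lem2}
Let $P$ be a polynomial of degree at most $d$, where $d\ge1$. There are a set $S$ of at most $\frac32(d-1)$ points and a function $\chi\ge0$ with $\int_{\mathbb R}\chi\le d-1$ such that
\[
\sigma_P(I)^2\le\Big(1+\int_I\chi\Big)e_P(I)
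\]
for every interval $I$ with no point of $S$ in its interior.
\end{lemma}
\textbf{Proof:} Assume that $P$ is nonconstant. Let $a_j\pm ib_j$, with $b_j>0$ and $1\le j\le l$, be the nonreal zeros of $P'$, counted with multiplicity. Put $B_j=(a_j-b_j,a_j+b_j)$ and $\chi=\sum_j b_j^{-1}\mathbf 1_{B_j}$. Then $\int\chi=2l\le d-1$. Real zeros contribute negatively to $(\log w)''$, where $w=|P'|^{1/2}$. Away from them, therefore,
\[
(\log w)''\le\sum_j\frac{b_j^2-(x-a_j)^2}{(b_j^2+(x-a_j)^2)^2}\le\sum_jb_j^{-2}\mathbf 1_{B_j}\le\chi^2 .
\]
Let $S$ consist of the real zeros of $P'$, the endpoints of the $B_j$, and at most $l$ further points that cut $\mathbb R$ into parts with $\int\chi\le2$. Inside an interval $I$ as in the statement, $P$ is monotone and $\chi$ is constant, and $t=\int_I\chi\le2$. Lemma \ref{lem1} gives $\sigma_P^2/e_P\le\exp(t^2/4)$. By convexity, $\exp(t^2/4)\le1+t$ on $[0,2]$. \qed

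\begin{lemma}
\label{lem3}
Let $P$ be a polynomial and $J$ an interval inside which $w=|P'|^{1/2}$ is positive, monotone, and either log-convex or log-concave. For every $h>0$ and every finite family of nonoverlapping intervals $I\subset J$,
\[
\sum_I\min\big(\sqrt{e_P(I)},h\big)\le\sigma_P(J)+\tfrac98h .
\]
\end{lemma}
\textbf{Proof:} The log-convex case follows from Lemma \ref{lem1}. In the other case, assume after a reflection that $w$ is nondecreasing. Then $u=w'/w$ and $u/w$ are nonnegative and nonincreasing. Let $t(x)$ be the $\sigma$-length of the part of $J$ to the left of $x$. Since $w(y)\le w(x)\exp(u(x)(y-x))$, integration over $y<x$ gives
\begin{align}
\label{uw}
\frac{u(x)}{w(x)}\le\frac1{2t(x)} .
\end{align}
It suffices to bound the sum of the excesses $\min(\sqrt e,h)-\sigma$ over the intervals $I=[x_1,x_2]$ with $\sigma(I)<h$.

Those with $t(x_1)<h$ have total $\sigma$-length at most $2h$. By (\ref{tent}) and the monotonicity of $w$,
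\[
e(I)\le\iint_{x_1<x<y<x_2}w(x)^2\dd x\dd y\le\iint_{x_1<x<y<x_2}w(x)w(y)\dd x\dd y=2\sigma(I)^2 .
\]
Their total excess is thus at most $2(\sqrt2-1)h$.

For the others, note that the logarithm of the ratio of the two integrands in (\ref{ident}) lies between $0$ and $\frac12|I|(u(x_1)-u(x_2))$. Also $|I|\le2h/w(x_1)$. Hence
\[
\min(\sqrt e,h)-\sigma\le h\Big(1-\frac\sigma{\sqrt e}\Big)\le\frac{h|I|}4\big(u(x_1)-u(x_2)\big)\le\frac{h^2}2\Big(\frac{u(x_1)}{w(x_1)}-\frac{u(x_2)}{w(x_2)}\Big).
\]
By (\ref{uw}) and the monotonicity of $u/w$, these terms add up to at most $h/4$. Finally, $2(\sqrt2-1)+\frac14<\frac98$. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm1}(a). Fix intervals $J$ and polynomials $P_J$ as in (\ref{eta}). Let $P$ be the resulting piecewise polynomial, $g=f-P$, $\eta_J=(|J|\Var_Jg)^{1/2}$ and $\eta=\sum\eta_J$. It is enough to prove (\ref{master}) with $\eta$ in place of $\eta_D$. By (\ref{rough}), the number $L_P=\sum\sigma_P(J)$ satisfies $|L_P-L|\le\eta/2$.

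\emph{Lower bound.} Let $h>0$ and take a partition that realizes $N(\eps)$. Insert the endpoints of the intervals $J$, the points of Lemma \ref{lem2} in each $J$, and the points that divide $J$ into $\max(1,\lceil\eta_J/h\rceil)$ equal parts. There are at most $\eta/h$ points of the last kind. They ensure that $\sum e_g(I)\le\eta h$, by (\ref{rough}), and therefore $\sum e_P(I)\le\eps+\eta h$.

On each new interval, Lemma \ref{lem2} gives $2\sigma_P(I)/h\le1+\int_I\chi+e_P(I)/h^2$. Summing, and using $1+\frac52(d-1)\le3d$ for each $J$, yields
\[
\frac{2L-\eta}h\le N(\eps)+\frac\eta h+3D+\frac{\eps+\eta h}{h^2}.
\]
So $N(\eps)+3D\ge2(L-\frac32\eta)/h-\eps/h^2$. Take the supremum over $h$.

\emph{Upper bound.} If $\deg P_J\ge2$, cut $J$ at the zeros of the nonzero polynomials $P_J'$, $P_J''$ and $P_J'P_J'''-(P_J'')^2$. This divides $[a,b]$ into $K\le4D$ pieces, on each of which the conclusion of Lemma \ref{lem3} holds. For $\deg P_J\le1$ it holds because $\sqrt{e_P}=\sigma_P$.

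Let the greedy partition for $f$ at level $h$ have $n(h)$ intervals. All but at most $K$ of them lie in a single piece and satisfy
\[
h=\sqrt{e_f(I)}\le\min\big(\sqrt{e_P(I)},h\big)+\sqrt{e_g(I)} .
\]
The last terms add up to at most $\eta$, by (\ref{rough}) and the Cauchy--Schwarz inequality. Thus $(n(h)-K)h\le L_P+\frac98Kh+\eta$. With $\Lambda=L+\frac32\eta$, this gives $n(h)\le\Lambda/h+\frac{17}2D$.

Now take $n=\lceil\Lambda^2/\eps\rceil+17D$ and $h^2=\eps/n$. Then $\Lambda/h\le\frac12(\Lambda^2/\eps+n)\le n-\frac{17}2D$, so $n(h)\le n$. Hence $\Neq(\eps)\le n\le\Lambda^2/\eps+18D$.

\emph{The limit $\eta_D\to0$.} Write $f=f_1+f_2$ with $f_1$ absolutely continuous and $f_2'=0$ almost everywhere. Given $\delta>0$, choose a polynomial $P$ with $\|f_1'-P'\|_1<\delta$. Choose also a finite union of intervals, of total length less than $\delta$, that carries all but $\delta$ of the variation of $f_2$. Use these intervals and the complementary ones in (\ref{eta}), with all $P_J=P$. By the Cauchy--Schwarz inequality the sum is $O(\sqrt\delta)$. \qed

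\medskip\noindent
\textbf{Proof} of Theorem \ref{thm2}(a),(b). Taylor polynomials of degree $\lceil s\rceil-1$ on equal intervals $J$ give $\Var_J(f-P_J)=O(|J|^s)$. Hence $\eta_D=O(D^{(1-s)/2})$. For $D=\lceil\eps^{-2/(s+1)}\rceil$ this is $O(D\eps)$, and (\ref{master}) gives (a).

For (b), let $0<k<n$ and apply the lower bound in (\ref{master}) on $[a,x_k]$ and on $[x_k,b]$. Restriction does not increase $\eta_D$. Put
\[
A=(\sigma([a,x_k])-\tfrac32\eta_D)_+,\qquad B=(\sigma([x_k,b])-\tfrac32\eta_D)_+,
\]
and $n_1=k+3D$, $n_2=n-k+3D$. Then $\eps\ge A^2/n_1+B^2/n_2$, so that
\begin{align*}
(n_1+n_2)\eps&\ge(A+B)^2+\frac{(An_2-Bn_1)^2}{n_1n_2}\\
&\ge(A+B)^2+4\Big(A-(A+B)\frac{n_1}{n_1+n_2}\Big)^2 .
\end{align*}
Both $(n_1+n_2)\eps$ and $(A+B)^2$ equal $V+O(D\eps)$. The last bracket equals $\sigma([a,x_k])-Lk/n+O(D\eps)$. It follows that $\sigma([a,x_k])-Lk/n=O(\sqrt{D\eps})$, uniformly in $k$. \qed

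\section*{Appendix B}

This appendix proves Theorem \ref{thm4}, in the notation of section \ref{sec:gen}. Since $\alpha<1$, both $\rho$ and $\sigma$ are subadditive in the function. Taylor's formula gives
\begin{align}
\label{sup}
\rho(I)+\sigma(I)\le C|I|\sup_I|f^{(r)}|^\alpha .
\end{align}
The greedy partition at level $h$ is now defined by $\rho(I)\le h$. The symbol $\asymp$ means equality up to bounded positive factors.

\begin{lemma}
\label{lem4}
Let $g=f^{(r)}$ be smooth and without zeros on $I$. Suppose that $|I|\,|(\log|g|)'|\le\theta$ and $|I|^2|(\log|g|)''|\le\theta^2$ on $I$, where $\theta\le1$. Then $|\rho(I)/\sigma(I)-1|\le C\theta^2$, with $C=C(r,p)$.
\end{lemma}
\textbf{Proof:} Normalize so that $I=[-1,1]$ and $g(0)=1$. Then $\log g=ux+O(\theta^2)$ with $|u|\le\theta$, so $\sigma(I)=2\kappa(1+O(\theta^2))$.

Let $Q$ have least $L_p(I)$ norm among the polynomials with $Q^{(r)}=1$, so that $\|Q\|_p^\alpha=2\kappa$. By symmetrization, $Q$ can be taken even or odd. Then $(xQ)^{(r)}=(r+1)x$. Up to a polynomial of degree less than $r$, therefore, $f=(1+vx)Q+O(\theta^2)$ uniformly on $I$, where $v=u/(r+1)$.

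The distance from $(1+vx)Q$ to the polynomials of degree less than $r$ is an even convex function of $v$, so it is at least $\|Q\|_p$. It is at most $\|(1+vx)Q\|_p$, which equals $\|Q\|_p(1+O(v^2))$ because $|Q|$ is even. Hence $\rho(I)=2\kappa(1+O(\theta^2))$. \qed

\begin{lemma}
\label{lem5}
Let $f$ be analytic near a compact interval $J$, with $g=f^{(r)}\not\equiv0$. Let $Z$ consist of the endpoints of $J$ and the zeros of $g$ in $J$. Let $\tau(I)$ be the distance from $I$ to $Z$, measured by $\sigma$. Then for all $I\subset J$,
\begin{align}
\label{comp}
C_0^{-1}\sigma(I)\le\rho(I)\le C_0\sigma(I),\qquad|\rho(I)-\sigma(I)|\le C_0\frac{\sigma(I)^3}{\tau(I)^2}.
\end{align}
If $f$ is a polynomial of degree at most $d$, and those real parts of the zeros of $g$ that lie in $J$ are added to $Z$, then $C_0$ depends only on $d,r,p$.
\end{lemma}
\textbf{Proof:} First let $f$ be a polynomial. The quantities $\rho(I)$, $\sigma(I)$ and $|I|\sup_I|g|^\alpha$ are continuous and homogeneous of degree $\alpha$ in $g$, and positive for $g\neq0$. They scale alike with $I$. By compactness in a finite-dimensional space they are comparable, which is the first claim.

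Let $\delta(x)$ be the ordinary distance from $x\in J$ to $Z$. No complex zero of $g$ is closer to $x$ than $\delta(x)$. Factorizing $g$ gives, for $x\notin Z$,
\begin{align}
\label{three}
|(\log|g|)'|\le\frac C\delta,\qquad|(\log|g|)''|\le\frac C{\delta^2},\qquad\sup_{|y-x|\le\delta(x)}|g(y)|\le C|g(x)| .
\end{align}
The last bound implies $\tau(\{x\})\le C\delta(x)|g(x)|^\alpha$. As $\delta$ is 1-Lipschitz,
\[
\log\Big(1+\frac{|I|}{\min_I\delta}\Big)\le\int_I\frac{\dd x}{\delta(x)}\le C\frac{\sigma(I)}{\tau(I)} .
\]
If $\sigma/\tau$ is small, Lemma \ref{lem4} applies with $\theta=C\sigma/\tau$ and proves the second claim. Otherwise the second claim follows from the first.

For analytic $f$, write $g$ as a polynomial with all its zeros in $J$, times an analytic factor without zeros in $J$. Then (\ref{three}) still holds, so only the first claim needs proof. On a short interval $I$, freeze the analytic factor at a point of $I$. This gives a polynomial $P$ of bounded degree with $\sup_I|(f-P)^{(r)}|\le C|I|\sup_I|P^{(r)}|$. The claim follows from the polynomial case, (\ref{sup}) and subadditivity. For intervals whose length is bounded below, it follows from continuity and positivity of $\rho$ and $\sigma$. \qed

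\medskip
Let $T\ge1$. For nonoverlapping intervals with $\sigma(I)\le Th$ and $\tau(I)\ge Rh$, where $R\ge0$, (\ref{comp}) implies
\begin{align}
\label{tail}
\sum_I\frac{|\rho(I)-\sigma(I)|}h\le C\sum_I\frac{\sigma(I)}h\min\Big(1,\frac{h^2}{\tau(I)^2}\Big)\le\frac{C}{1+R}.
\end{align}
The last step is a comparison with $\int_R^\infty(1+t)^{-2}\dd t$ on each side of each point of $Z$. The constants depend only on $C_0$, $T$ and $\#Z$.

Put $F(t)=t^\mu+\mu-1$. Then $F(t)\ge\mu t$ and $(\mu-1)\Delta_h=F(\rho/h)-\mu\sigma/h$.

\begin{lemma}
\label{lem6}
In the situation of Lemma \ref{lem5} there are a Lipschitz function $G\le F$ on $[0,\infty)$ and a constant $C$, depending only on $C_0$, $\mu$ and a bound for $\#Z$, such that for all $h>0$ and all nonoverlapping intervals,
\begin{align}
\label{sums}
\sum_I\big(\min(\rho/h,1)-\sigma/h\big)_+\le C,\qquad\sum_I\big(\mu\sigma/h-G(\rho/h)\big)_+\le C .
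\end{align}
In particular, the negative parts of the defects have a bounded sum, and the greedy partition of $J$ has at most $\sigma(J)/h+C+1$ intervals.
\end{lemma}
\textbf{Proof:} Take $G(t)=\max(\mu t,\,2\mu C_0t-\mu T)$, with $T\ge1$ so large that $G\le F$. Intervals with $\sigma\ge Th$ contribute nothing to either sum. Every other interval contributes at most $\mu|\rho-\sigma|/h$. Now use (\ref{tail}) with $R=0$. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm4}(a). Put $h=L/X$, so that $\eps^p=Xh^\mu$. Divide $[a,b]$ into $K=\lceil h^{-\vartheta}\rceil$ equal pieces. On each, let $P$ be a Taylor polynomial of $f$ of degree $\lceil s\rceil-1$. Then (\ref{sums}) holds for $P$ on every piece, with the same $G$ and $C$; this is trivial if $P^{(r)}=0$. Note that $1+(s-r)\alpha=1/\vartheta$. For nonoverlapping intervals that each lie in one piece, (\ref{sup}) therefore gives
\begin{align}
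\label{pert}
\sum_I\big(\rho_{f-P}(I)+\sigma_{f-P}(I)\big)\le CK^{-(s-r)\alpha}\le CKh .
\end{align}

Insert the endpoints of the pieces in a partition that realizes $N(\eps)$. By (\ref{pert}), the Lipschitz property of $G$ and (\ref{sums}),
\[
X+(\mu-1)(N+K)\ge\sum F(\rho_f/h)\ge\sum G(\rho_P/h)-CK\ge\mu X-C'K .
\]
Hence $N\ge X-O(K)$.

Next consider the greedy partition for $f$ at a level $h'\in[h/2,h]$. All but at most $K$ of its intervals lie in one piece and satisfy $1\le\min(\rho_P/h',1)+\rho_{f-P}/h'$. By (\ref{sums}) and (\ref{pert}) it has at most $L/h'+CK$ intervals. Take $n=\lceil X+BK\rceil$, with $B$ a constant, and $h'=(\eps^p/n)^{1/\mu}$. For small $\eps$ this level lies in $[h/2,h]$, and
\[
L/h'=X^{1-1/\mu}n^{1/\mu}\le n-(1-1/\mu)BK .
\]
For large $B$ the greedy partition thus has at most $n$ intervals, so $\Neq\le n$. Since $K\asymp X^\vartheta$, this proves (a). \qed

\medskip\noindent
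\textbf{Proof} of Theorem \ref{thm4}(b). Take $[a,b]=[0,1]$ and $\psi(t)=(t(1-t))^{\lceil s\rceil+1}$ on $[0,1]$. Let $1=m_1<m_2<\cdots$ be integers, to be chosen. Divide $[2^{-j},2^{1-j}]$ into $m_j$ intervals of length $\ell_j=2^{-j}/m_j$. On each of them let $f$ be a translate of the bump $\ell_j^s\psi(x/\ell_j)$, and put $f(0)=0$. The bumps have uniformly bounded $C^s$ norms, and their derivatives up to order $\lceil s\rceil$ vanish at their ends. So $f\in C^s$. No constant below depends on $j$ or on the choice of the $m_i$.

Put $u_j=\ell_j^{1/\vartheta}$. A bump of generation $j$ has $\sigma\asymp u_j$ and $\int|f|^p\asymp u_j^\mu$. The totals of these quantities over a generation decrease at least by half from one generation to the next. Therefore $L\asymp1$ and
\[
\lambda:=\sigma([0,2^{1-j}])\asymp m_ju_j,\qquad\nu:=\int_0^{2^{1-j}}|f|^p\dd x\asymp m_ju_j^\mu .
\]
Define $h$ by $\nu/h^\mu=\lambda/(2h)$. Then $h\asymp u_j$ and $\lambda/h\asymp m_j$.

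Cut $[0,2^{1-j}]$ into $\lceil\lambda/(2h)\rceil$ intervals with $\int|f|^p\le h^\mu$. On each bump of an earlier generation, use the greedy partition at level $h$. All intervals have $\rho\le h$, and by Lemma \ref{lem6} their number is at most
\[
\frac{L-\lambda}h+\frac\lambda{2h}+1+C(m_1+\dots+m_{j-1}).
\]
If $m_j$ is large enough, this does not exceed $n=\lfloor(L-\lambda/4)/h\rfloor$.

Put $\eps_j^p=nh^\mu$. Then $N(\eps_j)\le\Neq(\eps_j)\le n$. On the other hand $X(\eps_j)\ge L/h$, because $n\le L/h$, and $X(\eps_j)\asymp1/h$. So
\[
X(\eps_j)-N(\eps_j)\ge X(\eps_j)-\Neq(\eps_j)\ge\frac\lambda{4h}\asymp m_j\asymp2^{-j}X(\eps_j)^\vartheta .
\]
Since $\eps_j\asymp u_j^r$, each $m_j$ with $j\ge2$ can also be taken so large that $\omega(\eps_j)\le4^{-j}$. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm4}(c). The estimate for $\Neq$ follows from the proof of (a), with $K=1$ and $P=f$.

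\emph{The constants.} For $x^m$, (\ref{comp}) holds on all of $\mathbb R$ with $Z=\{0\}$, since $J$ in Lemma \ref{lem5} can be taken arbitrarily large. The infima that define $\beta_m$ and $\gamma_m$ are nondecreasing in $R$. They are bounded below by Lemma \ref{lem6}. They are bounded above by (\ref{tail}), applied to intervals with $\sigma=1$. So the limits are finite. They do not change if $R$ is measured by $\sigma$, as it will be below.

\emph{Rescaling.} Let $Z$ be the set of Lemma \ref{lem5} for $f$ on $[a,b]$. For $z\in Z$ put $m=m(z)$ and $A=f^{(m)}(z)/m!$. Define $\ell$ by $(|A|\ell^{m+1/p})^\alpha=h$. Subtract from $f$ its Taylor polynomial of degree $r-1$ at $z$, substitute $x=z+\ell\xi$, and divide by $A\ell^m$. The resulting function $f_h$ tends to $\xi^m$ as $h\to0$, together with its derivatives and uniformly on bounded sets. The defects $\Delta_h$ of $f$ become the defects $\Delta_1$ of $f_h$.

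For a given partition, $(\sum\rho^\mu)^{1/p}$ is an $L_p$ distance to a subspace, so it is 1-Lipschitz in the function. It follows that replacing $f_h$ by $\xi^m$ changes the total defect by $o(1)$, uniformly over all partitions of all subintervals of a fixed bounded interval.

\emph{Lower bound.} Every partition of $[a,b]$ satisfies
\begin{align}
\label{low}
\sum\Delta_h(I)\ge c(f)-o(1)\qquad(h\to0).
\end{align}
To see this, it suffices to consider partitions with total defect at most $c(f)$. By Lemma \ref{lem6}, each single defect is then bounded above. Since $\rho\ge\sigma/C_0$ and $\mu>1$, all intervals have $\sigma\le Th$, where $T$ is independent of $h$ and of the partition.

Fix $R\ge2$. As $\Delta_h\ge\frac\mu{\mu-1}(\rho-\sigma)/h$, the intervals with $\tau\ge(R+1)h$ contribute at least $-C/R$, by (\ref{tail}). For small $h$, the other intervals form disjoint blocks, one around each $z\in Z$. On each available side of $z$, the block reaches a $\sigma$-distance between $(R+1)h$ and $(R+1+T)h$. After rescaling, it lies in a fixed bounded interval and competes in the infimum with parameter $R$ that defines $\beta_{m(z)}$ or $\gamma_{m(z)}$. Letting $h\to0$ and then $R\to\infty$ proves (\ref{low}).

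\emph{Upper bound, with a prescribed number of intervals.} Let $n\to\infty$ and $h=L/n$. Fix $R\ge2$. For each $z\in Z$, choose a competitor for $\xi^{m(z)}$ with parameter $R$ whose total defect exceeds the corresponding $\beta$ or $\gamma$ by at most $1/R$. Transplant it to $z$ by the rescaling above. These blocks contain a fixed number $n_0$ of intervals and have $\sigma$-length $O(h)$.

The gaps $J_i$ between the blocks satisfy $\sigma(J_i)/h\asymp n$ and $\sum\sigma(J_i)/h=n-n_0+O(1)$. Choose integers $n_i=\sigma(J_i)/h+O(1)$ with $\sum n_i=n-n_0$, and divide $J_i$ into $n_i$ parts of equal $\sigma$-length. Each part has $\sigma/h=1+O(1/n)$ and $\tau\ge(R-1)h$. Its defect satisfies
\[
(\mu-1)\Delta_h\le F(\sigma/h)-\mu\sigma/h+C\frac{|\rho-\sigma|}h=O(n^{-2})+C\frac{|\rho-\sigma|}h,
\]
with $C$ independent of $R$. By (\ref{tail}), the resulting partition into exactly $n$ intervals has total defect at most $c(f)+C/R+o(1)$.

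\emph{Conclusion.} Let $E_n$ be the minimum of $\sum\rho^\mu$ over partitions into $n$ intervals. For $h=L/n$, the least total defect of such a partition is $(E_n/h^\mu-n)/(\mu-1)$. By the two bounds it tends to $c(f)$. Equivalently,
\[
E_n=\frac{L^\mu}{(n-c(f)+\delta_n)^{\mu-1}},\qquad\delta_n\to0 .
\]
Since $\eps^p=L^\mu/X^{\mu-1}$, the condition $E_n\le\eps^p$ reads $n\ge X+c(f)-\delta_n$. It holds for $n=N(\eps)$ and fails for $n=N(\eps)-1$, which proves (c). \qed

\section*{Appendix C}

Here again $r=p=1$, and the defect at level $1$ is $1+e-2\sigma=(1-\sigma)^2+(e-\sigma^2)$.

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm3}(b). Inserting a knot at $0$ raises the total defect by at most $1$, so $\gamma_m\ge2\beta_m-1$. Conversely, reflect a partition of $[0,x]$ and merge the two central intervals. For even $m$ the merger leaves the error unchanged, so it lowers the total defect by $1$. Hence $\gamma_m=2\beta_m-1$.

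Now let $f(x)=x^2$ and $I=[x_1,x_2]\subset[0,\infty)$. By (\ref{tent}), $e=\frac14(x_2-x_1)^2(x_1+x_2)$, while $\sigma^2=\frac29(x_2^{3/2}-x_1^{3/2})^2$. Therefore
\begin{align}
\label{ratio}
\frac e{\sigma^2}=\frac98\Big(1-\frac1{\zeta^2}\Big),\qquad\zeta=1+\sqrt{x_1/x_2}+\sqrt{x_2/x_1}\ge3 .
\end{align}
For $x_1=0$ the ratio is $9/8$. The first interval thus has defect $1+\frac98\sigma^2-2\sigma\ge\frac19$, with equality for $\sigma=\frac89$. All other defects are nonnegative. So $\beta_2\ge\frac19$.

For $x_1>0$, put $t_i=\sigma([0,x_i])$ and $v=\log(t_2/t_1)$. Then $\zeta=1+2\cosh(v/3)$. By concavity of (\ref{ratio}) in $\zeta$, and by the power series of $\cosh$,
\[
\frac e{\sigma^2}-1\le\frac{\zeta-3}{12}\le\frac{2\cosh v-2}{108}=\frac{(t_2-t_1)^2}{108\,t_1t_2}.
\]
Place the knots at $\sigma$-distances $\frac89,\frac89+1,\frac89+2,\dots$ from $0$. The bounds for the defects after the first one telescope, and their sum is at most $\frac1{108}\cdot\frac98=\frac1{96}$. Hence $\frac19\le\beta_2\le\frac19+\frac1{96}$, which gives the stated bounds for $\gamma_2=2\beta_2-1$. \qed

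\medskip\noindent
\textbf{Proof} of Theorem \ref{thm3}(c). The equality $c(f)=k\gamma_2$ is immediate from (\ref{cf}). Take a partition that realizes $n=\Neq(\eps)$. As $\eps\to0$, its longest interval shrinks to zero, because $f$ is constant on no interval.

Away from the critical points, $(\log|f'|)''$ is bounded above. By Lemma \ref{lem1}, an interval without a critical point in its interior has $\sigma/\sqrt e\le1+C|I|^2$.

Split each of the at most $k$ other intervals at its critical point $z$. There $|f'(x)|=|f''(z)|\,|x-z|\,(1+o(1))$. By (\ref{tent}) and (\ref{ratio}), the two parts satisfy $e_i=(\frac98+o(1))\sigma_i^2$. So $e\ge e_1+e_2\ge(\frac9{16}-o(1))\sigma^2$, that is, $\sigma/\sqrt e\le\frac43+o(1)$.

Since every interval has $e(I)\le\eps/n$,
\[
L\sqrt{n/\eps}\le\sum_I\frac{\sigma(I)}{\sqrt{e(I)}}\le n+\frac k3+o(1).
\]
Squaring and dividing by $n$ gives $V/\eps\le n+\frac23k+o(1)$. By parts (a) and (b), $N(\eps)\le V/\eps-\frac{109}{144}k+1+o(1)$. The difference $\Neq-N$ is thus at least $\frac{13}{144}k-1-o(1)$, which exceeds $\frac k{12}-1$ for small $\eps$. \qed

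\end{document}
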